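# Memory Limits of Supervised Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Supervised projections scale to millions of features because they never store a covariance matrix. We determine the worst-case cost of this economy, up to logarithmic factors. Consider two equally likely Gaussian classes in $p$ dimensions whose common covariance has condition number at most $\kappa$, where $\kappa$ exceeds a universal constant and $p\ge\kappa^{12}$. Fisher's discriminant is nearly optimal after $O(p)$ samples. We prove that every one-pass learner with at most $p^2/\kappa^{12}$ bits of memory needs, in the worst case, at least a constant times $p\sqrt\kappa/\log^2\kappa$ samples. With fewer, its classifier is close to chance, and its projection to at most $p/\kappa^6$ dimensions loses almost all of the Chernoff information. No other restriction is placed on the learner. An accelerated gradient method that stores $O(p)$ numbers matches the bound up to the logarithms. A corresponding bound holds for Gaussian linear regression. Under the same limits on memory and projection dimension, some stored datasets require order $\sqrt\kappa$ passes, which matches partial least squares.**

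Fisher's Linear Discriminant Analysis (LDA) is unaffected by invertible linear changes of the features. A number of samples proportional to the dimensionality therefore suffices, however strongly the features are correlated. To achieve this, LDA maintains a $p\times p$ matrix, which is out of reach when $p$ is in the millions.

Several strategies avoid that matrix. First, one can keep a few directions. The Linear Optimal Low-rank projection (LOL) of Vogelstein et al. [1] keeps the difference of the class means and the leading eigenvectors of the class-centered covariance. Second, one can use random projections or other sketches. Third, one can iterate, as partial least squares (PLS) and stochastic gradient methods do. Each strategy has difficulty when the discriminating directions have small variance.

Vogelstein et al. ask which estimable projection is best, compare candidates by their Chernoff information, and require that the answer be scalable. Their theory compares particular projections. It leaves open whether some other method, with a similar memory footprint, could always retain as much information as LDA does from the same data.

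We show that no one-pass method can. Over the whole range of memory from about $p\log p$ bits to $p^2/\kappa^{12}$ bits, the worst-case sample size is $p\sqrt\kappa$, up to a factor $\log^2\kappa$.

### Learning a Projection with Bounded Memory

A learner reads labeled samples one at a time and keeps $M$ bits between samples. It may update those bits by any computation. At the end it produces either a projection or a classifier, which need not be linear. The model includes finite-precision streaming versions of LOL, sketches, low-rank preconditioners, and neural networks trained in one pass. We even tell the learner the class means, so that only the covariance has to be learned.

### The Geometric Intuition of the Lower Bound

Let $U$ be a hidden orthogonal matrix, and let the covariance be $(I-U)^\top(I-U)$ plus a ridge of size about $1/\kappa$. If the means differ along $b$, the optimal discriminant is spread over about $\sqrt\kappa$ links of the chain $b,Ub,U^2b,\dots$. A learner that knows only the first $J$ links retains about $J/\sqrt\kappa$ of the information.

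A small batch of samples reveals $U$ only on a small subspace, and so advances the learner by only a few links. With enough memory, the learner can pool batches and recover the entire chain at once. We must show that a small memory cannot do this.

The difficulty is that all batches depend on the same $U$. Bits that say nothing about the chain now could become informative when combined with later samples. If an argument loses even a constant factor at each batch, it becomes vacuous after $O(\log p)$ batches.

We therefore let $U$ drift slightly between batches, in a way that leaves the distribution of the data exactly unchanged. We then approximate a distant link by a conditional expectation of the *latest* drift increment. That increment is independent of everything the learner has stored. The representation is renewed at each batch, so errors add instead of multiplying.

### When Can a Scalable Method Match LDA?

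> **Main Theoretical Result.** *Let $\kappa$ be large and $p\ge\kappa^{12}$. There is a family of two-class Gaussian problems, with condition number at most $\kappa$ and Bayes error below $1\%$, on which every one-pass learner with at most $p^2/\kappa^{12}$ bits has average error above $49\%$ until it has read $c\,p\sqrt\kappa/\log^2\kappa$ samples. Here $c>0$ is universal. On the same family, $O(p\sqrt\kappa)$ samples suffice for near-optimal error with $O(p\log p)$ bits.*

Appendix C gives the formal statements and proofs. The separation can be polynomial in the dimension. For $0<\alpha\le1$, taking $\kappa=p^{\alpha/12}$ shows that $p^{2-\alpha}$ bits force at least order $p^{1+\alpha/24}/\log^2p$ samples, whereas LDA needs $O(p)$.

### Repeated Passes over Stored Data

Scalable implementations often leave the data on disk and read them several times. Under the same limits on memory and projection dimension, Theorem 2 gives datasets on which $R$ passes retain only $O((R+1)/\sqrt\kappa)$ of the empirical Chernoff information. PLS coincides with conjugate gradients [2], so in exact arithmetic it retains any fixed fraction below one in $O(\sqrt\kappa)$ passes. In the worst case, no method within this memory budget improves on that count by more than a constant factor.

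## Discussion

The closest earlier work is by Sharan, Sidford and Valiant [3], who brought memory–sample tradeoffs of the kind proved by Raz [4] to regression. For isotropic Gaussian features and very small error $\epsilon$, they showed that $p^2/4$ bits force $\Omega(p\log\log(1/\epsilon))$ samples. They conjectured that for ill-conditioned Gaussian features, subquadratic memory forces a factor polynomial in $\kappa$. Corollary 4 proves such a factor for prediction error, with the optimal exponent $1/2$, when the memory is at most $p^2/\kappa^{12}$. The matching upper bound for least squares is due to Jain et al. [5], and Proposition 3 is an adaptation of it.

Other memory lower bounds concern null vectors and related streaming problems [6], nonsmooth convex optimization [7], and planted sparse structure [8]. The quantity $\sqrt\kappa$ and chain constructions are classical for algorithms restricted to gradient queries [9]. Our learner sees entire samples and may process them arbitrarily. To our knowledge, no sample lower bound of the form $p\,\kappa^{\Omega(1)}$ was known for such learners on Gaussian data.

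Several ingredients are borrowed. The round-by-round structure follows pointer-chasing arguments [10], and the proof of Theorem 2 is a continuous version of them. Lemma 3 is an integration by parts on the orthogonal group, a standard tool of random matrix theory. Lemma 4 adapts the bound of Barnes, Han and Özgür [11] on the Fisher information in a short message. The new steps are the hidden drift and the renewal argument of Lemma 5.

The results have limits. We have not optimized the exponent $12$, and we do not reach memory $cp^2$, so the conjecture of [3] is not settled in its full form. Theorem 2 concerns constructed datasets in a chosen order, and repeated passes over independent samples remain open. Finally, the tradeoff concerns sample sizes of order $p$ or more. It does not restrict methods for data so wide that the Gram matrix of the samples fits in memory.

## A. Theoretical Background

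### A.1 The model and the learner

The label $Y$ is uniform on $\{\pm1\}$, and $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$. For $A\in\mathbb R^{d\times p}$, put
$$\Delta^2=\mu^\top\Sigma^{-1}\mu,\qquad \Delta_A^2=\max_{0\ne w\in\mathrm{row}(A)}\frac{(w\cdot\mu)^2}{w^\top\Sigma w}.$$
After projection by $A$, the Chernoff information is $\Delta_A^2/2$ and the Bayes error is $\Phi(-\Delta_A)$. Thus $\Delta_A^2/\Delta^2$ is the fraction of information retained.

An *$M$-bit learner* has a state in $\{0,1\}^M$. Each new state is a measurable function of the old state, the current labeled sample, the time, and an independent random seed of unlimited length. The output is a measurable function of the final state and the seed.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector, $\|x\|_2=(\mathbb E|x|^2)^{1/2}$. The orthogonal projector onto a subspace $H$ is $P_H$. The constants $c,C>0$ are universal and may change between lines.

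### A.2 Standard facts

**(F1)** [12] For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, each of the bounds $s_{\max}\le\sqrt{n_1}+\sqrt{n_2}+u$ and $s_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-u$ fails with probability at most $e^{-u^2/2}$.

**(F2)** [13] If $O$ is Haar distributed on $O(k)$ and $1\le j\le k/4$, then $\mathbb E(\operatorname{tr}O^j)^2\le j+1$.

**(F3)** [14] If $O$ is Haar distributed on $SO(k)$ and $F$ is $\lambda$-Lipschitz in Frobenius norm, then $\mathbb P(F(O)>\mathbb EF(O)+u)\le2e^{-cku^2/\lambda^2}$.

**(F4)** [15] If $\xi$ is centered Gaussian with covariance at most $\nu^2I$, and $|\phi(z)|\le1$, then $|\mathbb E\,\phi(z)\cdot\xi|\le\nu\sqrt{2I(\xi;z)}$. Here $I(\cdot\,;\cdot)$ is mutual information.

## B. Formal Definition of the Hard Problems

Set $\sigma=2/\sqrt\kappa$ and $N=\lceil\sqrt\kappa\rceil$. For an orthogonal matrix $U$ and a unit vector $b$, define
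$$\Sigma_U=(I-U)^\top(I-U)+2\sigma^2I,\qquad q_j=U^jb.$$
For $\kappa\ge2$ we have $I/\kappa\preceq\Sigma_U/8\preceq I$. Call $U$ *regular* if $\sum_{j=1}^{2N}|b\cdot q_j|\le1/4$.

**Lemma 1.** *If $U$ is regular and $1\le J\le N$, then:*

*(a) $(b-q_J)^\top\Sigma_U^{-1}(b-q_J)\le2J$.*

*(b) $(w\cdot b)^2/(w^\top\Sigma_Uw)\le2J+|P_Hq_J|^2/\sigma^2$ for every subspace $H$ and nonzero $w\in H$.*

*(c) $c\sqrt\kappa\le b^\top\Sigma_U^{-1}b\le C\sqrt\kappa$.*

*Proof.* By Gershgorin's theorem, the Gram matrix of $q_{-N},\dots,q_N$ has norm at most $2$. We have $b-q_J=(I-U)h$ with $h=q_0+\dots+q_{J-1}$ and $|h|^2\le2J$. Since $I-U$ commutes with its transpose, (a) follows. Applying Cauchy–Schwarz to
$$w\cdot b=((I-U)^\top w)\cdot h+w\cdot P_Hq_J$$
gives (b).

For the upper bound in (c), average $b=(b-q_J)+q_J$ over $J=1,\dots,N$. This gives $|\Sigma_U^{-1/2}b|\le\sqrt{2N}+\sqrt{2/N}/\sigma$. For the lower bound, take $w=\sum_{|j|\le N}(1-|j|/N)q_j$. Then $w\cdot b\ge1/2$ and $w^\top\Sigma_Uw\le4/N+8\sigma^2N\le C/\sqrt\kappa$. ∎

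Split $\mathbb R^p$ into $L$ *layers* of dimension $k$, indexed modulo $L$, with $b$ in layer $0$. Let $U$ map layer $i-1$ to layer $i$ by a *block* $U^{(i)}$. The blocks are independent and Haar distributed on $O(k)$. If $L$ does not divide $p$, give the leftover coordinates unit variance, no signal, and no correlation with the rest. This changes only constants, so we assume $p=kL$.

The product $b\cdot q_j$ vanishes unless $L$ divides $j$. Also, $b\cdot q_{jL}=b\cdot O^jb$ for a Haar matrix $O$. Conjugation invariance and (F2) give, for $1\le j\le k/4$,
$$\mathbb E(b\cdot O^jb)^2=\frac{\mathbb E[(\operatorname{tr}O^j)^2+\operatorname{tr}O^{2j}+k]}{k(k+2)}\le\frac3k.$$
Consequently, when $k\ge8N$,
$$\mathbb P(U\text{ is not regular})\le8N\sqrt{3/k}.\tag{1}$$

## C. Theorems and Proofs

The two lower bounds assume, for a sufficiently large universal $\kappa_0$, that
$$\kappa\ge\kappa_0,\qquad p\ge\kappa^{12},\qquad M\le p^2/\kappa^{12},\qquad d\le p/\kappa^6.\tag{2}$$

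**Theorem 1.** *Assume (2), and fix $\mu$ with $\kappa^{-1/4}\le|\mu|\le1$. There is a distribution on covariance matrices satisfying*
$$I/\kappa\preceq\Sigma\preceq I,\qquad c|\mu|^2\sqrt\kappa\le\Delta^2\le C|\mu|^2\sqrt\kappa,$$
*for which the following holds. Let an $M$-bit learner read $n$ independent labeled samples once, and put*
$$\rho=\frac{(1+n/p)\log^2\kappa}{\sqrt\kappa}.$$
*Then, averaging over $\Sigma$, the samples and the seed:*

*(i) If the learner outputs $A\in\mathbb R^{d\times p}$, then $\mathbb E[\Delta_A^2/\Delta^2]\le C\rho$.*

*(ii) If it outputs any classifier, its expected error is at least $\frac12-C|\mu|\kappa^{1/4}\sqrt\rho$.*

The lower bound in the Main Theoretical Result is the case where $|\mu|\kappa^{1/4}$ is a large constant.

We use $\Sigma=\Sigma_U/8$ and $b=\mu/|\mu|$, with $U$ conditioned to be regular. During the proof $U$ is unconditioned, and we multiply the data by $\sqrt8$. The covariance is then $\Sigma_U$ and the means are $\pm ab$, where $a=\sqrt8|\mu|\le3$. Choose
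$$\ell=\lceil2\log_2\kappa\rceil,\quad L=2\ell,\quad \theta=\kappa^{-2},\quad n_0=\lfloor k/100\rfloor,\quad T=\lceil(n+1)/n_0\rceil,\quad J=T\ell.$$
Then $k\ge\kappa^{11}$ and $J\le C\rho\sqrt\kappa$. If $J>\sqrt\kappa$, both claims are trivial for large $C$. We therefore assume $J\le\sqrt\kappa$.

### C.1 Hiding a drift in the noise

Let $x_1,\dots,x_{Tn_0}$ be independent $\mathcal N(0,\Sigma_U-\sigma^2I)$ vectors given $U$, grouped into $T$ batches of size $n_0$. We may write $x_m=(I-U)^\top g_m+\sigma\zeta_m$ with independent standard Gaussian vectors $g_m,\zeta_m$. Adding $Y_mab$ and independent $\mathcal N(0,\sigma^2I)$ noise turns $x_m$ into a labeled sample. We put these additions in the seed, so that the learner reads $x_1,\dots,x_n$.

Let $W_1,\dots,W_{T+1}$ have the same block pattern as $U$. Their blocks have independent $\mathcal N(0,1/k)$ entries, independent of $U$ and the $g_m$. Put
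$$V_0=U,\qquad V_t=V_{t-1}+\theta W_t.$$
Let $P_t$ be block diagonal, with $P_t^{(i)}$ projecting onto the span of the layer-$i$ components of the $g_m$ in batch $t$. Each $P_t^{(i)}$ has rank $n_0$ almost surely.

**Lemma 2.** *Outside an event for $(g_m)$ of probability at most $Le^{-k/2}$, the vectors $x_m$ can be generated, with their correct law given $U$ and $(g_m)$, so that batch $t$ is a function of $P_tV_t$ and of variables independent of $(U,W)$.*

*Proof.* Let $t(m)$ be the batch containing sample $m$. Given $(g_m)$, the vectors $(V_{t(m)}-U)^\top g_m$ are jointly centered Gaussian and independent of $U$. Distinct coordinates are independent. For a fixed coordinate in layer $i-1$, the covariance across samples is
$$\frac{\theta^2}{k}\sum_{t=1}^TD_tGG^\top D_t.$$
Here the rows of $G$ are the layer-$i$ components of the $g_m$, and $D_t$ is the diagonal projector onto $\{m:t(m)\ge t\}$.

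By (F1), outside the stated event $\|G\|\le3\sqrt{Tk}$ in every layer. The covariance then has norm at most $9\theta^2T^2\le\sigma^2$. Choose jointly Gaussian vectors $\zeta'_m$, independent of $(U,W)$, with the complementary covariance, and set
$$x_m=g_m-V_{t(m)}^\top g_m+\zeta'_m.$$
The vectors $x_m-(I-U)^\top g_m$ are now independent $\mathcal N(0,\sigma^2I)$. Finally, $V_t^\top g_m=(P_tV_t)^\top g_m$ in batch $t$. ∎

Fix such $(g_m)$, the $\zeta'_m$, and the seed. This leaves the law of $(U,W)$ unchanged, and all bounds below are uniform in these choices. The state after batch $t$ has the form
$$S_t=f_t(S_{t-1},P_tV_t),$$
where $S_0$ is constant and $S_1,\dots,S_{T-1}$ each take at most $2^M$ values. We will not need a size bound on $S_T$. We let it consist of the learner's final state together with $x_{n+1}$.

### C.2 Two consequences of rotation invariance

Let $O_t$ be the orthogonal polar factor of $V_t$. It has the same block pattern as $U$, and its blocks are Haar distributed by left invariance. Define
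$$\Pi_t=I-P_t,\qquad \gamma=\frac{k}{k-n_0-1}\le2,$$
$$\Omega_t=\frac{V_tV_{t-1}^\top-V_{t-1}V_t^\top}{\theta^2}=\frac{W_tV_{t-1}^\top-V_{t-1}W_t^\top}{\theta}.$$
The matrix $\Omega_t$ is antisymmetric and block diagonal. Its block $\Omega_t^{(i)}$ involves only block $i$ of $V_{t-1}$ and $V_t$.

Call an event *rare* if its probability is at most $e^{-ck}$. Outside a rare event, at all times,
$$\|V_t\|\le2,\qquad \|\Omega_t\|\le12/\theta,\qquad \|O_t-U\|\le6\theta\sqrt{T+1},\qquad \|P_tO_tP_t\|\le\tfrac12.\tag{3}$$
The first three bounds follow from (F1) and $\|O_t-U\|\le2\|V_t-U\|$. For the last, an $n_0\times n_0$ corner of a Haar matrix has the law of $G_1(G^\top G)^{-1/2}$, where $G$ is a $k\times n_0$ standard Gaussian matrix with top square part $G_1$. By (F1) its norm is at most $0.3/0.8$ outside a rare event.

The variables $\|V_t\|$ and $\theta\|\Omega_t\|$ have bounded moments of every fixed order. If a variable with bounded moments exceeds $K$ only on a rare event, then by Markov's inequality any conditional expectation of it exceeds $K+1$ only on a rare event.

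The first lemma uses the rotations that the current batch cannot detect.

**Lemma 3.** *Fix $1\le t\le T$ and a block $i$. Let $\mathcal F$ be generated by $P_t^{(i)}V_t^{(i)}$ and all $V_{t'}^{(i')}$ with $(t',i')\ne(t,i)$. Let $y$ be a square-integrable, $\mathcal F$-measurable vector in layer $i-1$, and put $x=\Pi_tO_ty$. Then*
$$\mathbb E[x\mid\mathcal F]=\gamma\,\mathbb E[\Pi_t(\Omega_{t+1}-\Omega_t)x\mid\mathcal F].$$

*Proof.* Work in block $i$, and write $V^-,V,V^+$ for its values at times $t-1,t,t+1$. Given $\mathcal F$, the matrix $\Pi_tV$ has density proportional to
$$\exp\!\big(k\theta^{-2}(\langle V,V^-+V^+\rangle-\|V\|_F^2)\big).$$
Take an orthonormal basis $(e_\alpha)$ of the range of $\Pi_t^{(i)}$, and let $\Lambda=e_\alpha e_\beta^\top-e_\beta e_\alpha^\top$. The substitution $V\mapsto e^{\epsilon\Lambda}V$ preserves Lebesgue measure, $P_tV$ and $\|V\|_F$. It sends $x$ to $e^{\epsilon\Lambda}x$. Differentiating at $\epsilon=0$ gives
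$$\mathbb E[\Lambda x+k(\Omega_{t+1}-\Omega_t)_{\alpha\beta}\,x\mid\mathcal F]=0.$$
Take coordinate $\beta$ and sum over $\beta$. The first term sums to $-(k-n_0-1)x_\alpha$, which proves the claim. ∎

The second lemma is where the size of the memory enters.

**Lemma 4.** *Let $Z$ be a function of $V_0,\dots,V_{t-1}$ with at most $e^{M'}$ values, where $M'\ge k$. Let $\mathcal H$ be generated by $Z$, $V_t^{(i)}$, and all $V_{t'}^{(i')}$ with $i'\ne i$ and $t'\le t$. Put $\Gamma=\mathbb E[\Omega_t^{(i)}\mid\mathcal H]$.*

*Then $\Gamma$ does not depend on $W_t^{(i')}$ for $i'\ne i$. The variable $k\theta^2\|\Gamma\|_F^2/M'$ has bounded moments and is at most $80$ outside a rare event. If $Z$ is constant, then $\Gamma=0$.*

*Proof.* The blocks $W_t^{(i')}$, $i'\neq i$, are jointly independent of $(V_0,\dots,V_{t-1},V_t^{(i)})$. This gives the first assertion.

Write $V^-=V_{t-1}^{(i)}$, $V=V_t^{(i)}$ and $D=V^-V^\top$. The law of $V^-$ is left invariant, so the density of $V$ takes the same value at $V$ and $QV$ for every orthogonal $Q$. Writing out the Gaussian convolution, this says
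$$\mathbb E\big[\exp(k\theta^{-2}\langle D,Q-I\rangle)\mid V\big]=1.$$
We may also condition on the histories of the other blocks, which are independent of block $i$.

Let $e^{-\iota}$ be the conditional probability of the observed value of $Z$, given $V$ and those histories. Restricting the expectation to this value and applying Jensen's inequality gives, simultaneously for all $Q$,
$$k\theta^{-2}\langle\mathbb E[D\mid\mathcal H],Q-I\rangle\le\iota.$$
Take $Q=e^{-\Lambda}$ with $\Lambda$ antisymmetric. The nuclear norm of $e^{-\Lambda}-I+\Lambda$ is at most $\|\Lambda\|_F^2/2$. Also $\Omega_t^{(i)}=(D^\top-D)/\theta^2$. With $\bar D=\mathbb E[\|D\|\mid\mathcal H]$, we obtain
$$\frac k2\langle\Gamma,\Lambda\rangle-\frac{k\bar D}{2\theta^2}\|\Lambda\|_F^2\le\iota.$$
Choosing $\Lambda=\theta^2\Gamma/(2\bar D)$ yields $\|\Gamma\|_F^2\le8\bar D\iota/(k\theta^2)$.

Now $\mathbb P(\iota>M'+u)\le e^{-u}$. The variable $\bar D$ has bounded moments and is at most $5$ outside a rare event. These facts give the stated bounds. If $Z$ is constant, then $\iota=0$. ∎

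### C.3 Following the chain

Let $\mathcal G_t$ be generated by $V_t$ and $S_{t-1}$. Define
$$B_{t,j}=\Pi_tO_t(P_tO_t)^{j-1},\qquad 1\le j\le\ell.$$
These contractions split the next $\ell$ links according to where the chain first leaves the subspace seen by batch $t$:
$$O_t^\ell=\sum_{j=1}^\ell O_t^{\ell-j}B_{t,j}+(P_tO_t)^\ell.\tag{4}$$

We construct random vectors $\xi_t$ in layer $(t-1)\ell$, starting from $\xi_1=b$. Given $\xi_t$, put
$$s_t=\mathbb E[\xi_t\mid\mathcal G_t].$$
Let $K_t=(26\ell/\theta)^{t-1}$, so that $3K_t/\theta^2\le e^\kappa$ for $t\le T+1$. In each layer fix a $\theta^2$-net of the ball of radius $K_t$, contained in that ball, with at most $e^{\kappa k}$ points. Let $v_{t,j}$ be the net point nearest to $B_{t,j}s_t$ in layer $(t-1)\ell+j$. Set
$$\xi_{t+1,j}=\gamma\,O_{t+1}^{\ell-j}\Pi_t\Omega_{t+1}v_{t,j},\qquad \xi_{t+1}=\sum_{j=1}^\ell\xi_{t+1,j}.$$
The construction has three properties.

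*Disjoint blocks.* Let $I_t=\{(t-1)\ell+1,\dots,t\ell\}$ modulo $2\ell$. Then $\xi_{t+1}$ is a function of the $v_{t,j}$ and of the blocks of $V_t,V_{t+1}$ in $I_t$. The action of $B_{t+1,j}$ on it uses only blocks of $V_{t+1}$ in the disjoint set $I_{t+1}$.

*Fresh noise.* Put $i=(t-1)\ell+j$. Condition on $U$ and every noise block except $W_{t+1}^{(i)}$. Only the factor $\Omega_{t+1}^{(i)}$ in $\xi_{t+1,j}$ remains random. Hence, conditionally,
$$\xi_{t+1,j}\text{ is centered Gaussian with covariance at most }\nu_{t,j}^2I,\qquad \nu_{t,j}=\frac{4\|V_t\|\,|v_{t,j}|}{\theta\sqrt k}.\tag{5}$$

*Crude size bounds.* We have $|v_{t,j}|\le K_t$ and $|\xi_{t+1}|\le2\ell K_t\|\Omega_{t+1}\|$. Thus $|s_t|\le K_t$ for all $t$ outside a rare event, and then
$$|v_{t,j}-B_{t,j}s_t|\le\theta^2.\tag{6}$$
All these vectors are bounded by $e^{\kappa}$ times variables with bounded moments. By Hölder's inequality, rare events contribute at most $e^{C\kappa-ck}$ to the norms estimated below. Since $k\ge\kappa^{11}$, we absorb these contributions into the other error terms.

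**Lemma 5.** *Let $\hat q=O_{T+1}^Jb$. Then*
$$\|\hat q-s_{T+1}\|_2\le\sigma,\qquad \|\hat q-q_J\|_2\le\sigma,\qquad \|\nu_{T,j}\|_2\le C/(\theta\sqrt k).$$

*Proof.* Put $\eta_t=\|s_t-O_t^{(t-1)\ell}b\|_2$, so that $\eta_1=0$. We prove that, as long as $\eta_1,\dots,\eta_t\le1$,
$$\eta_{t+1}\le\eta_t+C\kappa^{-5/4}.\tag{7}$$
Under this hypothesis, $\|s_{t'}\|_2\le2$ and $\|v_{t',j}\|_2\le3$ for $t'\le t$.

Fix $j$ and $i=(t-1)\ell+j$. Apply Lemma 3 to $y=(P_tO_t)^{j-1}\xi_t$, which does not involve $V_t^{(i)}$. Since $S_t$ depends on $V_t$ only through $P_tV_t$, we have $\mathcal G_{t+1}\subset\mathcal F$. Therefore
$$\mathbb E[B_{t,j}\xi_t\mid\mathcal G_{t+1}]=\gamma\,\mathbb E[\Pi_t\Omega_{t+1}B_{t,j}\xi_t\mid\mathcal G_{t+1}]-\gamma\,\mathbb E[\Pi_t\Omega_tB_{t,j}\xi_t\mid\mathcal G_{t+1}].\tag{8}$$
The variables $V_{t+1}$, $S_t$, $B_{t,j}$ and $\Omega_{t+1}$ are functions of $(V_t,S_{t-1},W_{t+1})$. Moreover, $W_{t+1}$ is independent of the past. So in the first two expectations in (8) we may replace $\xi_t$ by $s_t$.

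We keep $\xi_t$ in the last expectation. Apply Lemma 4 with
$$Z=(S_{t-1},v_{t-1,1},\dots,v_{t-1,\ell}),\qquad M'=M+\kappa p\le2p^2/\kappa^{11}.$$
By the disjoint blocks property, $B_{t,j}\xi_t$ is $\mathcal H$-measurable. Also $\mathcal G_t\subset\mathcal H$. Conditioning first on $\mathcal H$ and $W_{t+1}$ shows that the last term of (8) has $L^2$ norm at most $2\|\Gamma B_{t,j}\xi_t\|_2$.

For $t=1$, we take $Z$ constant and this term vanishes. For $t>1$, the matrix $\Gamma B_{t,j}$ does not depend on the blocks of $W_t$ in $I_{t-1}$. Hence (5) and Lemma 4 give, for each $j'$,
$$\mathbb E|\Gamma B_{t,j}\xi_{t,j'}|^2\le\mathbb E\big[\|\Gamma\|_F^2\,\nu_{t-1,j'}^2\big]\le\frac{CM'}{k^2\theta^4}.$$
This bound does not involve $\eta_t$, which is why the errors only add.

Sum the corresponding norms over $j'$. Then use (3) and (6) to replace $B_{t,j}s_t$ by $v_{t,j}$ in the middle term of (8). We obtain
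$$\big\|\mathbb E[\gamma\Pi_t\Omega_{t+1}v_{t,j}-B_{t,j}s_t\mid\mathcal G_{t+1}]\big\|_2\le\frac{C\ell\sqrt{M'}}{k\theta^2}+C\theta.$$
Multiply by the $\mathcal G_{t+1}$-measurable isometry $O_{t+1}^{\ell-j}$ and sum over $j$. By (3), replacing $O_{t+1}^{\ell-j}B_{t,j}s_t$ by $O_t^{\ell-j}B_{t,j}s_t$ costs at most $C\ell^2\theta\sqrt T$ in total. The remainder in (4) has norm at most $2^{1-\ell}$ outside a rare event. Thus
$$\big\|s_{t+1}-\mathbb E[O_t^\ell s_t\mid\mathcal G_{t+1}]\big\|_2\le C\Big(\frac{\ell^2\sqrt{M'}}{k\theta^2}+\ell^2\theta\sqrt T+2^{-\ell}\Big).$$
Again by (3),
$$\|O_t^\ell s_t-O_{t+1}^{t\ell}b\|_2\le\eta_t+CJ\theta\sqrt T.$$
The vector $O_{t+1}^{t\ell}b$ is $\mathcal G_{t+1}$-measurable, and conditional expectation is a contraction. Combining the last two displays gives
$$\eta_{t+1}\le\eta_t+C\big(\ell^3\kappa^{-3/2}+\kappa^{-5/4}+\kappa^{-2}\big),$$
which proves (7).

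Since $T\le\sqrt\kappa$, induction gives $\eta_t\le C\kappa^{-3/4}\le\sigma$ for all $t\le T+1$. This proves the first claim. The second follows from $\|\hat q-q_J\|_2\le CJ\theta\sqrt T$, and the third from $\|v_{T,j}\|_2\le3$. ∎

### C.4 Proof of Theorem 1

The bounds on $\Delta^2$ are Lemma 1(c). The exceptional events in (1) and Lemma 2 have total probability at most $\kappa^{-4}$. The quantities in (i) and (ii) lie in $[0,1]$, so these events affect only the constants in the conclusions.

**(i)** Let $H=\mathrm{row}(A)$, which is determined by $S_T$. Jensen's inequality, (5) and Lemma 5 give
$$\|P_Hs_{T+1}\|_2\le\|P_H\xi_{T+1}\|_2\le\frac{C\ell\sqrt d}{\theta\sqrt k}\le\sigma.$$
Hence $\|P_Hq_J\|_2\le3\sigma$. Parts (b) and (c) of Lemma 1 now yield
$$\mathbb E[\Delta_A^2/\Delta^2]\le CJ/\sqrt\kappa\le C\rho.$$

**(ii)** Let $f:\mathbb R^p\to\{\pm1\}$ be the learned classifier. Write the noise in the test point as
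$$X_0=x_{n+1}+\sigma(\zeta+\tilde\zeta)/\sqrt2,$$
where $\zeta,\tilde\zeta$ are new standard Gaussian vectors. The expected error is
$$\tfrac12-\tfrac14\,\mathbb E[f(X_0+ab)-f(X_0-ab)].$$

First work in the original model, before fixing $(g_m)$ and $(\zeta'_m)$. Given $U$ and $f$, the vector $X_0$ is $\mathcal N(0,\Sigma_U)$. Two Gaussians with a common covariance are at total variation distance at most their Mahalanobis distance. By Lemma 1(a), replacing $b$ by $q_J$ therefore changes the expectation by at most $Ca\sqrt J$.

Now pass to the construction of Lemma 2. Conditioning on everything except $\zeta,\tilde\zeta$ shows that replacing $q_J$ by $\hat q$ costs at most $Ca\|q_J-\hat q\|_2/\sigma\le Ca$.

Put $F(x)=\mathbb E_{\tilde\zeta}f(x+\sigma\tilde\zeta/\sqrt2)$, so that $|\nabla F|\le\sqrt2/\sigma$. Define
$$z_u=u\hat q+\sigma\zeta/\sqrt2,\qquad \phi_u=\nabla F(x_{n+1}+z_u).$$
The remaining expectation equals $\int_{-a}^a\mathbb E[\phi_u\cdot\hat q]\,du$. The vector $\phi_u$ is a function of $(S_T,z_u)$, and so of $(V_{T+1},S_T,\zeta)$. Hence $\mathbb E[\phi_u\cdot s_{T+1}]=\mathbb E[\phi_u\cdot\xi_{T+1}]$, and Lemma 5 gives
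$$|\mathbb E[\phi_u\cdot\hat q]|\le\sqrt2+\sum_{j=1}^\ell|\mathbb E[\phi_u\cdot\xi_{T+1,j}]|.$$

For each $j$, condition as in (5), which fixes $S_T$. Given all the matrices, the Kullback–Leibler divergence of the law of $z_u$ from $\mathcal N(0,\sigma^2I/2)$ is $u^2/\sigma^2$. The conditional mutual information between $\xi_{T+1,j}$ and $z_u$ is therefore at most $9/\sigma^2$. By (F4), the sum above is at most $C\ell/(\sigma^2\theta\sqrt k)\le1$.

The integral is thus at most $Ca$ in absolute value. The expected error is at least $\frac12-Ca\sqrt J$, which proves (ii). ∎

### C.5 Stored data

For a dataset with class means $\pm\mu$, define $\Delta$ and $\Delta_A$ using its class-centered sample covariance. An $R$-pass learner reads the dataset $R$ times in its stored order.

**Theorem 2.** *Assume (2). There is a distribution on ordered datasets of $O(p)$ labeled points, each with class-centered covariance of condition number at most $\kappa$, such that every $M$-bit, $R$-pass learner that outputs $A\in\mathbb R^{d\times p}$ satisfies*
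$$\mathbb E[\Delta_A^2/\Delta^2]\le C(R+1)/\sqrt\kappa.$$

*Proof.* We may assume $R+1\le N$. Use $L=2N+1$ layers, so that $U$ is always regular, and draw its blocks from Haar measure on $SO(k)$. For each coordinate vector $e$ and each label $y$, include the four points
$$yb\pm\sqrt{2p}\,(I-U)^\top e,\qquad yb\pm2\sigma\sqrt p\,e.$$
The class means are $\pm b$, and the class-centered covariance is $\Sigma_U$. The points with $e$ in layer $i$ form a segment that depends only on $U^{(i)}$. Store the segments in the order $L,L-1,\dots,1$.

Fix the seed, and record the state after every segment. Given the preceding state, each recorded state constrains just one block. So, conditional on any initial part of this transcript, the blocks are independent, and each is Haar measure restricted to a set. The measures of these sets multiply to the probability of that part of the transcript. If $e^{-\iota}$ is one of the measures, it follows that $\mathbb E\iota\le RLM$.

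Let $\mathcal T_r$ be generated by the transcript of the first $r$ passes and by $U^{(1)},\dots,U^{(r)}$. Put $D=\lfloor p/\kappa^3\rfloor$ and
$$a_r=\sup_H\|P_Hq_{r+1}\|_2,$$
where $H$ ranges over $\mathcal T_r$-measurable subspaces of dimension at most $D$. Then $a_0\le\sqrt{D/k}$.

For $r<R$, let $\mathcal T'$ add to $\mathcal T_r$ the states in pass $r+1$ through the end of segment $r+2$. These states are determined by $\mathcal T_r$ and by blocks $r+2,\dots,L$. They therefore do not change the conditional law of $q_{r+1}=U^{(r+1)}q_r$.

Write $q_{r+1}=q^\parallel+q^\perp$, where $q^\parallel$ is the projection onto the top $D$ eigenvectors of $\mathbb E[q_{r+1}q_{r+1}^\top\mid\mathcal T_r]$. That matrix has trace one, so
$$\|q^\parallel\|_2\le a_r,\qquad \mathbb E[q^\perp q^{\perp\top}\mid\mathcal T']\preceq I/D.$$

The field $\mathcal T_{r+1}$ is generated by $\mathcal T'$ and $U^{(r+1)}$. Let $H$ be a $\mathcal T_{r+1}$-measurable subspace of dimension at most $D$. Given $\mathcal T'$, the pair $(H,q^\perp)$ is independent of $U^{(r+2)}$. For a matrix $O$ mapping layer $r+1$ to layer $r+2$, define
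$$F(O)=\big(\mathbb E[|P_HOq^\perp|^2\mid\mathcal T']\big)^{1/2}.$$
This is a seminorm bounded by $\|O\|_F/\sqrt D$, and its mean square under Haar measure is at most $D/k$. By (F3), its mean square under Haar measure restricted to a set of measure $e^{-\iota}$ is at most $2D/k+C(1+\iota)/(kD)$. Therefore
$$a_{r+1}\le a_r+C\Big(\frac Dk+\frac{1+RLM}{kD}\Big)^{1/2}\le a_r+C\kappa^{-5/4}.$$
It follows that $a_R\le\sigma$. Apply Lemma 1(b,c) with $J=R+1$ and $H=\mathrm{row}(A)$. ∎

### C.6 A matching learner

**Proposition 3** (cf. [5]). *Suppose $I/\kappa\preceq\Sigma\preceq I$, $|\mu|\le1$ and $\Delta\ge1$, and let $0<\epsilon<1/2$. There is a one-pass learner, not told $\mu$, that uses $O(p\log(p\kappa/\epsilon))$ bits and $O(p\sqrt\kappa\,\epsilon^{-1}\log(1/\epsilon))$ samples. With probability at least $0.9$ it returns $w$ with $w\cdot\mu>0$ and $\Delta_{w^\top}^2\ge(1-\epsilon)\Delta^2$.*

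*Proof.* Write $|u|_\Sigma^2=u^\top\Sigma u$. Two samples give the independent vectors
$$z=(Y_1X_1-Y_2X_2)/\sqrt2,\qquad z'=(Y_1X_1+Y_2X_2)/2.$$
Let $G_t(u)$ be the average of $z(z\cdot u)-z'$ over $B$ new pairs. Its mean is $\Sigma u-\mu$, and its covariance is at most $(2|u|_\Sigma^2+1)\Sigma/B$. Starting at zero, run
$$u_t=w_t+\tau(w_t-w_{t-1}),\qquad w_{t+1}=u_t-G_t(u_t),\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Put $e_t=w_t-\Sigma^{-1}\mu$. Its mean follows the deterministic accelerated method, so $|\mathbb Ee_t|_\Sigma^2\le2e^{-t/\sqrt\kappa}\Delta^2$ by [9, §2.2].

Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the error is an autoregression driven by martingale differences. Its coefficients are $\varphi_1=(1+\tau)(1-\lambda)$ and $\varphi_2=-\tau(1-\lambda)$. The squares of its impulse response sum to
$$\frac{1-\varphi_2}{(1+\varphi_2)(1-\varphi_1-\varphi_2)(1+\varphi_1-\varphi_2)}\le\lambda^{-2}.$$
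Summing over eigenvectors gives
$$\mathbb E|e_t|_\Sigma^2\le2e^{-t/\sqrt\kappa}\Delta^2+\frac pB\max_{t'<t}\big(2\mathbb E|u_{t'}|_\Sigma^2+1\big).$$
For $B\ge Cp$, induction gives $\mathbb E|e_t|_\Sigma^2\le3\Delta^2$, so the second term is at most $Cp\Delta^2/B$. Take $B=Cp/\epsilon$ and $t=C\sqrt\kappa\log(1/\epsilon)$. Then $|e_t|_\Sigma^2\le\epsilon\Delta^2/2$ with probability at least $0.95$. This bounds the angle between $w_t$ and $\Sigma^{-1}\mu$ in the $\Sigma$ inner product as required.

Only $O(p)$ numbers are stored. A rounding error introduced at one step obeys the homogeneous version of the recursion. The same estimates bound its later root mean square by a polynomial in $\kappa$ times its initial size. Thus $O(\log(p\kappa/\epsilon))$ bits of precision suffice. Markov's inequality and a union bound show that the same order of bits avoids overflow with probability at least $0.99$. ∎

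## D. Extension to Regression

Replace the binary label by $Y\sim\mathcal N(0,1)$, keeping $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$. Then $X$ is Gaussian, and $Y$ is a linear function of $X$ plus independent Gaussian noise of variance $1/(1+\Delta^2)$.

**Corollary 4.** *For every $\epsilon\in(0,1/2)$ there are $c_\epsilon,\kappa_\epsilon>0$ with the following property. If $\kappa\ge\kappa_\epsilon$ and $p\ge\kappa^{12}$, there is a distribution on Gaussian linear regression problems with $\mathbb EY^2=1$, noise variance at most $\epsilon$, and feature covariance of condition number at most $2\kappa$. On it, every one-pass learner with at most $p^2/\kappa^{12}$ bits and $n\le c_\epsilon\,p\sqrt\kappa/\log^2\kappa$ samples outputs a vector $w$ with*
$$\mathbb E(Y-w\cdot X)^2\ge1-\epsilon.$$

*Proof.* Use the family of Theorem 1 with $|\mu|^2=C/(\epsilon\sqrt\kappa)$, so that $1/\epsilon\le\Delta^2\le C/\epsilon$. The feature covariance $\Sigma+\mu\mu^\top$ lies between $I/\kappa$ and $2I$.

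The proof of Theorem 1(i) placed the labels in the seed and never used their distribution, so it applies unchanged. Every multiple of $w\cdot X$ has risk at least $1/(1+\Delta_{w^\top}^2)\ge1-\Delta_{w^\top}^2$. The expected risk is therefore at least $1-C\rho/\epsilon$. This is at least $1-\epsilon$ for small $c_\epsilon$ and large $\kappa_\epsilon$. ∎
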